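# Optimal Decision Making Without Inhibition: Races Minimize Worst-Case Decision Time Among Monotone Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how well a decision can be made without inhibition. We study all *monotone* decision rules, those in which extra input never delays the response. They include excitatory rate networks of any size. For the task of choosing the strongest of $N$ independent Gaussian or Poisson inputs, we prove that every such rule can be replaced by a race of perfect integrators with a common, possibly random, time-dependent threshold. The race is at least as accurate and, up to an arbitrarily small delay, at least as fast. This holds simultaneously for all stimuli with finite decision time, where mean decision time is taken in the worst case over weakening of the distractors. For two Gaussian inputs, this time exceeds that of the drift diffusion model by at least one third at every error rate below chance. For Gaussian inputs at two known levels, we also find the least ordinary mean decision time, up to a term that vanishes with the error rate, and give an explicit race that attains it. Finally, we extend the small-error analysis of two Gaussian inputs to partial feedforward inhibition and correlated noise.

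## 1. Introduction

### 1.1. The race model and the role of inhibition

Models of choice divide over whether the evidence for each alternative is accumulated separately or in competition. Bogacz, Brown, Moehlis, Holmes and Cohen (2006) showed that three networks with inhibition reduce, for suitable parameters, to the drift diffusion model (DDM). By the theorem of Wald and Wolfowitz (1948), the DDM is the fastest procedure of given accuracy for two known inputs. The exception in their analysis was the race model (Vickers, 1970), which has no inhibition and was slower in their simulations.

That comparison concerns one linear circuit with a constant threshold. A circuit without inhibition could also use leak, saturation, cross-excitation, recurrence, internal noise and many layers. To know what inhibition contributes, one must find the best of all these circuits.

We show that, under a worst-case measure of time, none of these resources improves on a race with a suitable threshold. The race thus has an optimality theorem of its own.

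### 1.2. Earlier work

Particular architectures have been compared in detail. McMillen and Holmes (2006) analyzed tests based on absolute and on relative evidence, Moreno-Bote (2010) studied correlated integrators, and Viterbi (1965) analyzed a race as a receiver for orthogonal signals. Teodorescu and Usher (2013) used the effect of distractor strength on response time to distinguish independent from competitive models. Our definition of monotonicity formalizes the property that they tested.

Results about whole classes of networks address other questions. Lynch, Musco and Parter (2016) related the number of inhibitory neurons to the convergence time of winner-take-all circuits. Su, Chang and Lynch (2019) gave spiking circuits whose decision time is optimal up to a constant factor. In decentralized detection (Teneketzis & Ho, 1987), the separation of the sensors is assumed, whereas here it is derived. Races can also mimic very general response distributions if their channels are fitted to the data (Marley & Colonius, 1992; Jones & Dzhafarov, 2014). Our races have no such freedom, because they must integrate the actual inputs.

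We know of no published result that identifies optimal rules among all monotone ones. Our main borrowed tools are a monotonicity theorem of Efron (1965), an inequality of Khajavi and Kuh (2016), and the classical device of evaluating a test under a third hypothesis (Hoeffding, 1960). That device alone yields the leading factor of two in Section 4.2. The reduction theorem and the sharper expansions require further arguments.

### 1.3. Overview of the article

Section 2 defines the task and the models. Section 3 states the main result, the reduction of monotone rules to races under worst-case decision time. Section 4 bounds the performance of monotone rules at every error rate, and then treats ordinary mean decision time for known Gaussian inputs at small error rates. Section 5 adds partial inhibition and correlated noise in the latter setting. The main text gives the ideas, and Appendix A gives the proofs.

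## 2. Background

### 2.1. The decision problem

There are $N\ge2$ channels, and $Y_i(t)$ is the total input delivered by channel $i$ up to time $t$. We consider two kinds of input:

- **Gaussian:** $dY_i=I_i\,dt+c\,dW_i$, with $I_i\in\mathbb R$ and fixed $c>0$.
- **Poisson:** $Y_i$ counts spikes arriving at rate $I_i>0$.

The channels are independent except in Section 5. A *stimulus* is a vector $I$ with a unique largest entry. On each trial its entries are assigned to the channels in uniformly random order. The task is to name the strongest channel, and we call the others *distractors*.

A *decision rule* consists of a response time $\tau(Y,\xi)$ and a choice $d(Y,\xi)$, where $\xi$ is independent internal noise. Whether and how the rule has responded by time $t$ depends only on $\xi$ and the inputs up to $t$. We write $\mathrm{ER}(I)$ for the error rate and $\mathrm{DT}(I)$ for the mean of $\tau$. The *worst-case decision time* is

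$$\overline{\mathrm{DT}}(I)=\sup\{\mathrm{DT}(I'):\ I' \text{ has the same largest entry as } I,\ I'\le I\}.\tag{2.1}$$

This is the speed that a rule can guarantee even if the task is made easier by weakening the distractors. It is in the spirit of the indifference-zone formulation of selection problems (Bechhofer, 1954).

For a *two-level* stimulus $I=(I_+,I_-,\dots,I_-)$, put $\delta=I_+-I_->0$. One channel then supplies Kullback–Leibler information at the rate

$$K=\frac{\delta^2}{2c^2}\ \ \text{(Gaussian)},\qquad K=I_+\log\frac{I_+}{I_-}-\delta\ \ \text{(Poisson)}.\tag{2.2}$$

### 2.2. The DDM and the race model

For two Gaussian inputs, the DDM responds when $|Y_1-Y_2|$ reaches a constant. Its performance satisfies

$$2K\cdot\mathrm{DT}=(1-2\,\mathrm{ER})\log\frac{1-\mathrm{ER}}{\mathrm{ER}}.\tag{2.3}$$

Weakening the distractor speeds the DDM up, so its $\overline{\mathrm{DT}}$ equals its $\mathrm{DT}$. Equation 2.3 is therefore the unrestricted optimum for both measures of time.

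A *race* responds when $\max_iY_i(t)$ first reaches a threshold $Z(t)\in[-\infty,\infty]$. It chooses the largest total, breaking ties at random. In a *randomized race*, the function $Z$ is drawn before the trial, independently of the stimulus, and is shared by all the integrators.

### 2.3. Networks without inhibition

Write $Y'\succeq Y$ if every component of $Y'-Y$ is nondecreasing in time. We call a rule *monotone* if

$$Y'\succeq Y\quad\Longrightarrow\quad\tau(Y',\xi)\le\tau(Y,\xi).\tag{2.4}$$

No restriction is placed on the choice $d$.

For example, consider a network of any size,

$$dy=f(t,y,\xi)\,dt+B\,dY+d\eta,\tag{2.5}$$

where $\eta$ is internal noise and $f$ has bounded continuous derivatives in $y$. The network responds when an output unit first reaches its threshold. It has *no inhibition* if $B$ has nonnegative entries and $\partial f_j/\partial y_k\ge0$ for $j\ne k$. Leak, self-excitation and stimulus-independent biases of either sign are allowed.

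Such a network is monotone (cf. Smith, 1995). The difference of two solutions obeys

$$d(y'-y)=M(t)(y'-y)\,dt+B\,d(Y'-Y),$$

where $M$ has nonnegative off-diagonal entries, so $y'\ge y$ at all times.

## 3. Reduction of monotone networks to the race model

**Theorem 1.** *Let the $N$ inputs be independent, and either Gaussian or Poisson. For every monotone rule and every $\Delta>0$ there is a randomized race such that*

$$\mathrm{ER}_{\rm race}(I)\le \mathrm{ER}(I),\qquad \overline{\mathrm{DT}}_{\rm race}(I)\le\overline{\mathrm{DT}}(I)+\Delta\tag{3.1}$$

*simultaneously for all stimuli $I$ with $\overline{\mathrm{DT}}(I)<\infty$.*

*Moreover, for any distribution of stimuli and any $c_1,c_2>0$, the infimum of the mean of $c_1\overline{\mathrm{DT}}+c_2\mathrm{ER}$ over monotone rules equals its infimum over races with nonrandom thresholds.*

The theorem applies at every error rate. One race serves for all stimuli, so it also applies when difficulty varies unpredictably across trials. The delay $\Delta$ appears because our race checks its threshold at multiples of $\Delta$.

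The proof has two parts. First, a monotone network is slowest when its distractors are weakest. Its behavior in that limit defines a stopping rule for a single channel. Running that rule on each channel separately can only postpone the response, which helps accuracy, and it leaves the worst-case time unchanged. This removes the interactions between channels.

Second, the single-channel rule may still depend on the whole history of its input. We remove this dependence one time step at a time, by averaging over the histories that lead to the same total. Such averaging could destroy monotonicity. It does not here, because the totals that survive a sequence of thresholds have a log-concave distribution, to which Efron's theorem applies. Each step preserves the single-channel response time and can only improve accuracy.

## 4. Optimal performance without inhibition

### 4.1. A bound for every error rate

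Define

$$\Psi(\varepsilon)=\sup_{\beta>0}\Big\{-\beta\varepsilon-\log\frac{1-e^{-\beta}}{\beta}\Big\}.\tag{4.1}$$

**Theorem 2.** *For two independent Gaussian or Poisson inputs, every monotone rule with $0<\mathrm{ER}<1/2$ satisfies*

$$K\cdot\overline{\mathrm{DT}}\ \ge\ \Psi(\mathrm{ER})\ \ge\ \max\Big\{\log\frac1{\mathrm{ER}}-1,\ \frac32(1-2\,\mathrm{ER})^2\Big\}.\tag{4.2}$$

*For Gaussian inputs, $\overline{\mathrm{DT}}$ is at least $4/3$ times the decision time of the DDM with the same error rate.*

Table 1 evaluates the bound at error rates typical of experiments.

| ER | DDM | Lower bound for monotone rules | Achieved by a simple race |
|---|---|---|---|
| 20% | 0.83 | 1.23 | 1.42 |
| 10% | 1.76 | 2.60 | 3.22 |
| 5% | 2.65 | 3.99 | 4.61 |
| 1% | 4.50 | 7.21 | 7.83 |

*Table 1. Worst-case decision times for two Gaussian inputs, in units of $c^2/\delta^2$. The last column is the better of a fixed viewing time, $2[\Phi^{-1}(\mathrm{ER})]^2$, and a race with a constant log-likelihood threshold, $2\log(1/(2\,\mathrm{ER}))$. Here $\Phi$ is the standard normal distribution function.*

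### 4.2. Known inputs and small error rates

A network tuned to one known stimulus could use the distractor as a source of urgency, and worst-case time penalizes this. We therefore turn to the criterion of Bogacz et al. (2006), the ordinary mean decision time at a fixed stimulus. Let $T^*(\varepsilon)$ be the infimum of $\mathrm{DT}$ over monotone rules with $\mathrm{ER}\le\varepsilon$.

**Theorem 3.** *Fix $N$ and a two-level stimulus with independent Gaussian inputs. Put $L=\log((N-1)/\varepsilon)$. As $\varepsilon\to0$,*

$$K\,T^*(\varepsilon)=L-1+o(1).\tag{4.3}$$

*The same expansion holds for worst-case time. Both are attained, up to $o(1)$, by the race with threshold*

$$Z(t)=\frac{I_++I_-}{2}\,t+\frac{c^2}{\delta}\left[L+\log\Phi\!\left(\frac{L-Kt}{\sqrt{2Kt}}\right)\right].\tag{4.4}$$

The first term of Equation 4.4 turns each total into a log likelihood ratio. The factor $\Phi$ approximates the probability that a rival receiving the strong input would still be silent. Thus each integrator counts the silence of its rivals as evidence, as rational agents do in social networks (Karamched et al., 2020).

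For $N=2$, comparison with Equation 2.3 shows that the best monotone rule is asymptotically twice as slow as the DDM. Equivalently, at equal and long mean decision times,

$$\mathrm{ER}_{\text{best monotone}}\sim e^{-1}\sqrt{\mathrm{ER}_{\rm DDM}}.\tag{4.5}$$

The reason for the square root is that a monotone network cannot slow down when both inputs happen to look strong. A fluctuation in one channel can therefore make it err. To mislead the DDM, both channels must fluctuate.

## 5. Partial inhibition and correlated noise

Now take two Gaussian inputs at known levels $I_\pm$, with noise correlation $r\in(-1,1)$. Feedforward inhibition of strength $u\in[0,1)$ produces the net inputs $Y_1-uY_2$ and $Y_2-uY_1$. Their noise correlation is

$$\rho=\frac{r(1+u^2)-2u}{1+u^2-2ur}\in(-1,1).\tag{5.1}$$

Let $T_u^*(\varepsilon)$ be the infimum of $\mathrm{DT}$ over rules that are monotone in the net inputs and have $\mathrm{ER}\le\varepsilon$. This class includes any network of Section 2.3 placed after the inhibitory stage. Put $L=\log(1/\varepsilon)$ and $J=\delta^2/(c^2(1-r))$, so that the DDM has $J\cdot\mathrm{DT}=L+o(1)$.

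**Theorem 4.** *For fixed $u$, $r$ and stimulus, as $\varepsilon\to0$,*

$$J\,T_u^*(\varepsilon)=\begin{cases}\dfrac{2}{1-\rho}\,L+o(1),&\rho<0,\\[6pt] 2(L-1)+o(1),&\rho=0,\\[4pt] 2(1+\rho)\big(L-\tfrac12\log L\big)+O(1),&\rho>0.\end{cases}\tag{5.2}$$

*In each case a race on the net inputs attains the stated expansion. For $\rho\ne0$ its threshold is linear in time.*

A race on the net inputs is the feedforward inhibition model. With a suitable threshold, that model is therefore asymptotically optimal for its amount of inhibition.

For independent inputs the leading slowdown is $2(1+u^2)/(1+u)^2$. Inhibition of half strength already reduces it from $2$ to $10/9$. Without inhibition, positive noise correlation raises it to $2(1+r)$.

## 6. General discussion

### 6.1. Summary

For independent Gaussian or Poisson inputs and worst-case decision time, the search over all monotone networks reduces to the choice of one threshold function. For known two-level Gaussian inputs and ordinary mean time, races remain optimal up to a term that vanishes at small error rates.

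These results also give a test that assumes no particular architecture. If the input statistics are known and a decision maker outperforms Equation 4.2, then some additional input must be able to delay its response.

### 6.2. Extensions

We have not proved that races are exactly optimal for ordinary mean time at a fixed error rate, nor found the constant term in the last case of Equation 5.2. Our results also do not cover adaptation, synaptic depression or spike reset when these violate Equation 2.4. It would be useful to know how much of the benefit of inhibition such mechanisms can supply.

## Appendix A. Mathematical details

Throughout we assume that the rule is symmetric in the channels. This can be arranged by permuting its inputs at random and undoing the permutation at the output. Monotonicity, $\mathrm{ER}$, $\mathrm{DT}$ and $\overline{\mathrm{DT}}$ are unchanged.

### A.1. Waiting improves accuracy

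Fix a stimulus and $\Delta>0$, and write $\mathbf S_n=Y(n\Delta)$. Given all information up to time $n\Delta$, the posterior probability of an arrangement is proportional to $\exp\sum_i\theta_iY_i(n\Delta)$. Here $\theta_i$ is $I_i/c^2$ or $\log I_i$, for the input assigned to channel $i$. Exchanging the inputs of two channels shows that a channel with the largest total is the most likely to be the strongest.

Let $\beta_n$ be the posterior error probability of this choice. It is a bounded supermartingale. Its expected decrement $\gamma_n\ge0$ from step $n$ to step $n+1$ is a function of $\mathbf S_n$.

For a rule with $\tau<\infty$ almost surely, put $\nu=\min\{n\ge1:\tau\le n\Delta\}$. Optional stopping gives

$$\mathrm{ER}\ \ge\ E\beta_\nu=\beta_0-\sum_{n\ge0}E[\gamma_n(\mathbf S_n);\ \nu>n].\tag{A.1}$$

Equality holds for a rule that chooses the largest total at time $\nu\Delta$. Since $\beta_0\ge\sum_nE\gamma_n$, we also have

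$$\mathrm{ER}\ \ge\ \sum_{n\ge1}E[\gamma_n(\mathbf S_n);\ \tau\le n\Delta].\tag{A.2}$$

### A.2. Proof of Theorem 1

#### A.2.1. Separating the channels

Let $x^i=(x^i_1,x^i_2,\dots)$ be the increments of channel $i$ over successive bins of length $\Delta$. A path can be rebuilt from its increments using noise whose law does not depend on $I$. In the Gaussian case, interpolate linearly and add independent Brownian bridges. In the Poisson case, place the spikes in each bin at the first terms of an independent uniform sequence. With this noise fixed, larger increments give a larger path in the order $\succeq$.

Averaging over this noise and $\xi$ defines

$$Q_n(x^1,\dots,x^N)=P(\nu>n\mid\text{increments}).$$

This function is symmetric in the channels, does not depend on $I$, and involves only the first $n$ bins. It is nonincreasing in $n$ and in every increment. Put

$$q_n(x)=\sup_{x^2,\dots,x^N}Q_n(x,x^2,\dots,x^N).$$

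By symmetry,

$$Q_n(x^1,\dots,x^N)\le\min_iq_n(x^i).\tag{A.3}$$

Let $a$ be the largest entry of $I$, and let $E_a$ refer to one channel with input $a$. Send the distractor inputs to $-\infty$ in the Gaussian case, or to $0$ in the Poisson case. Monotonicity gives $EQ_n\to E_aq_n$ for each $n$. Since $\nu\Delta\le\tau+\Delta$, Fatou's lemma yields

$$\Delta\sum_{n\ge0}E_aq_n\le\overline{\mathrm{DT}}(I)+\Delta.\tag{A.4}$$

#### A.2.2. Removing the dependence on history

We use the following theorem of Efron (1965; see also Saumard & Wellner, 2014). Let $X$ and $X'$ be independent, with log-concave densities or log-concave mass functions on the integers. If $\psi$ is bounded and nonincreasing in each argument, then $E[\psi(X,X')\mid X+X'=s]$ is nonincreasing in $s$.

For one channel write $S_n=x_1+\dots+x_n$. For a sequence of thresholds $z=(z_1,z_2,\dots)$, put

$$\chi^z_n(x)=\mathbf 1\{S_j<z_j\text{ for all }j\le n\}.$$

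**Lemma 1.** *There is a random sequence $z$, independent of the inputs, with the following properties for every $n$. For every input $a$, $E_a\chi_n^z=E_aq_n$. For every input vector and every function $\gamma\ge0$,*

$$E\big[\gamma(\mathbf S_n)\min_i\chi^z_n(x^i)\big]\ \ge\ E\big[\gamma(\mathbf S_n)\min_iq_n(x^i)\big].\tag{A.5}$$

*Proof.* Say that a sequence $(q_n)$ has *type $k$* if there are thresholds $z_1,\dots,z_k$ such that $q_n=\chi_n^z$ for $n\le k$, and

$$q_n=\chi^z_k\cdot p_n(S_{k+1},x_{k+2},\dots,x_n)\qquad(n>k),$$

where $p_n\in[0,1]$ is nonincreasing in $n$ and in each argument. The given sequence has type $0$. We turn a sequence of type $k$ into a random sequence of type $k+1$ in two steps.

*Slicing.* Draw $v$ uniformly from $(0,1)$, using the same value for all channels. Replace $p_n$ by $p_n^v=\mathbf 1\{p_n>v\}$. Averaging over $v$ recovers both $q_n(x)$ and $\min_iq_n(x^i)$ exactly.

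The set on which $p^v_{k+1}=1$ is a lower half-line, possibly empty or the whole line. Up to a null endpoint, it equals $\{s<z_{k+1}\}$ for some $z_{k+1}$. Since $p_n^v\le p_{k+1}^v$, the sliced sequence almost surely equals $\chi^z_{k+1}$ at step $k+1$, and $\chi^z_{k+1}p_n^v$ at later steps.

*Averaging.* Let $f$ be the density or mass function of one increment, and let $g$ be that of $S_{k+1}$ on the event $\chi^z_{k+1}=1$. If this event is null, set all later terms to zero. Otherwise $g$ is log-concave. Indeed $f$ is log-concave, and this property survives convolution and restriction to half-lines.

Given $\chi^z_{k+1}=1$ and $S_{k+2}=s$, the total $S_{k+1}$ has a law $\mu_s$ with weight proportional to $g(w)f(s-w)$. Changing the input multiplies this weight by a function of $s$ alone, so $\mu_s$ does not depend on the input. For $n\ge k+2$, replace $p_n^v$ by

$$p_n'(s,x_{k+3},\dots,x_n)=\int p_n^v(w,s-w,x_{k+3},\dots,x_n)\,\mu_s(dw).$$

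Efron's theorem shows that $p'_n$ is nonincreasing in $s$. It inherits monotonicity in $n$ and in the other arguments. The new sequence therefore has type $k+1$.

For each channel, $\chi^z_{k+1}p_n'$ is the conditional expectation of $\chi^z_{k+1}p_n^v$ given

$$(\chi^z_{k+1},\,S_{k+2},\,x_{k+3},\dots,x_n).$$

Single-channel means are thus preserved. By independence, this is also the conditional expectation given those data for all the channels, and those data determine $\mathbf S_n$. The minimum of conditional expectations is at least the conditional expectation of the minimum. Hence $E[\gamma(\mathbf S_n)\min_iq_n(x^i)]$ does not decrease.

Iterate the two steps with independent values of $v$. A threshold never changes once it has been chosen, and after $n$ iterations the $n$th term is $\chi^z_n$. This proves both claims. ∎

#### A.2.3. Completing the proof

Define a race by $Z(n\Delta)=z_n$ for $n\ge1$, and $Z=\infty$ at other times. Let $\sigma^z$ be the time at which the strongest channel alone reaches this threshold. The race responds by time $\sigma^z$, whatever the distractors. Lemma 1 and Equation A.4 give

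$$E\sigma^z=\Delta\sum_{n\ge0}E_a\chi_n^z\le\overline{\mathrm{DT}}(I)+\Delta,\tag{A.6}$$

where the expectation includes $z$. This proves the bound on time.

The race survives step $n$ exactly when $\min_i\chi_n^z(x^i)=1$. By Equations A.3 and A.5, each term of the sum in Equation A.1 is at least as large for the race as for the original rule. The race attains equality in Equation A.1, so its error rate is no larger.

Finally, consider any rule whose mean cost is finite, and average Equation A.6 and the error bound over stimuli. Some fixed $z$ has mean cost at most $c_1\Delta$ above that of the rule. Since $\Delta$ is arbitrary and races are monotone, the two infima agree. ∎

### A.3. Proof of Theorem 2

Assume $\overline{\mathrm{DT}}<\infty$, and fix a sequence $z$ from Section A.2 for which $\sigma^z$ has finite mean. Consider the record of one channel up to its own crossing time, or its entire record if it never crosses. Let $P^+$ and $P^-$ be the laws of this record under $I_+$ and $I_-$. Then $P^+\ll P^-$, and Wald's identity gives

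$$\mathrm{KL}(P^+\|P^-)=K\,E^+\sigma^z.$$

The next step is the bound of Khajavi and Kuh (2016, Theorem 6) on the area under an ROC curve. We include a short proof.

The race's choice depends only on the two records and a coin. It is therefore no more accurate than an observer who selects the record with the larger likelihood ratio $dP^+/dP^-$. Let $V$ be the upper-tail $p$-value of this ratio under $P^-$, randomized at ties. Then $V$ is uniform under $P^-$, and the observer's error rate is $E^+V$. The variational inequality for relative entropy gives, for every $\beta>0$,

$$K\,E^+\sigma^z\ \ge\ -\beta E^+V-\log E^-e^{-\beta V}\ \ge\ -\beta\,\mathrm{ER}_z-\log\frac{1-e^{-\beta}}\beta.$$

Average over $z$, apply Equation A.6 and the error bound of Theorem 1, and let $\Delta\to0$. This proves the first inequality in Equation 4.2.

Taking $\beta=1/\mathrm{ER}$ gives $\Psi\ge\log(1/\mathrm{ER})-1$. With $\alpha=1-2\,\mathrm{ER}$,

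$$\Psi=\sup_{y>0}\Big\{\alpha y-\log\frac{\sinh y}{y}\Big\}\ge\sup_{y>0}\Big\{\alpha y-\frac{y^2}6\Big\}=\frac32\alpha^2.$$

For the DDM, $K\cdot\mathrm{DT}=\alpha\operatorname{artanh}\alpha$. If $\alpha\le1/2$, this is at most $\alpha^2\log3<\frac98\alpha^2$, and the factor $4/3$ follows. For $\alpha\ge1/2$, put

$$H(\alpha)=\log\frac2{1-\alpha}-1-\frac43\alpha\operatorname{artanh}\alpha.$$

Then $H(1/2)=\log4-1-\frac13\log3>0$. Since $\operatorname{artanh}\alpha\le\alpha/\sqrt{1-\alpha^2}$,

$$(1-\alpha^2)H'(\alpha)\ge1-\frac\alpha3-\frac43\alpha\sqrt{1-\alpha^2}\ge0.$$

Thus $H>0$ on $[1/2,1)$. ∎

### A.4. Normalization and a stopping inequality

In the remaining sections, subtract the weak drift from each input and rescale amplitude and time. The drifts become $1$ and $0$, and the noise variance becomes $1$. These changes preserve monotonicity. For independent inputs the time unit is $1/(2K)$.

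Let $P_i$ be the law under which channel $i$ is strong. Write $\Lambda_i(t)=Y_i(t)-t/2$, and let $T$ denote mean decision time. All error terms below are uniform over the rules considered.

**Lemma 2.** *Let $\Lambda$ be a Brownian motion with drift $1/2$ and unit variance, started at zero. Let $\sigma$ be a stopping time, $X\ge0$ a random variable and $A$ an event. Suppose that, as $L\to\infty$, we have $E\sigma=O(L)$, $EX=O(1)$ and $P(A^c)=o(1/L)$. Then*

$$E[e^{-\Lambda(\sigma)-X};A]\ge\exp\{-E\sigma/2-EX-o(1)\}.$$

*Proof.* Put $p=P(A)$. The variable $-\inf_t\Lambda(t)$ is exponential with mean $1$. Wald's identity and the Cauchy–Schwarz inequality give

$$E[\Lambda(\sigma);A]\le E\sigma/2+\sqrt{2(1-p)}.$$

By Jensen's inequality conditional on $A$, the required expectation is at least

$$p\exp\big\{-\big(E\sigma/2+EX+\sqrt{2(1-p)}\big)/p\big\}.$$

The hypotheses give the result. ∎

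### A.5. Proof of Theorem 3

#### A.5.1. Performance of the explicit race

Put $F(t)=\Phi((L-t/2)/\sqrt t)$, with $F(0)=1$. This function is continuous and strictly decreasing. Under Equation 4.4, channel $i$ crosses at the first time $\sigma_i$ at which

$$\Lambda_i(t)=L+\log F(t).$$

This boundary is at most $L$. Hence $E_1\sigma_1\le2L$ and $P_1(\sigma_1\ge t)\le F(t)$. For $j\ne1$, independence and a change of measure in channel $j$ give

$$P_1(\sigma_j\le\sigma_1)\le E_1[F(\sigma_j);\sigma_j<\infty]=E_j[e^{-\Lambda_j(\sigma_j)}F(\sigma_j)]=e^{-L}.$$

Thus $\mathrm{ER}\le(N-1)e^{-L}=\varepsilon$. Wald's identity gives

$$\overline{\mathrm{DT}}/2\le E_1\sigma_1/2=L+E_1\log F(\sigma_1).\tag{A.7}$$

For fixed $v\in(0,1)$, the solution of $F(t_v)=v$ is

$$t_v=2L-\Phi^{-1}(v)\sqrt{8L}+O(1).$$

Up to time $t_v$, the boundary lies between $L+\log v$ and $L$. The passage time to either level is asymptotically normal with mean $2L$ and variance $8L$. Hence $P_1(\sigma_1>t_v)\to v$, so $F(\sigma_1)$ converges in law to a uniform variable.

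Fatou's lemma now gives $\liminf E_1[-\log F(\sigma_1)]\ge1$. By Equation A.7, $\overline{\mathrm{DT}}/2\le L-1+o(1)$.

For $N=2$ and a constant boundary $h$, the same change of measure gives $\mathrm{ER}=e^{-h}/2$ and $\overline{\mathrm{DT}}\le2h$. This is the race used in Table 1.

#### A.5.2. The lower bound

Take a monotone rule with $\mathrm{ER}\le\varepsilon$. We may assume $T\le2L$. Let $P_{ij}$ be the law under which both $i$ and $j$ are strong. By monotonicity, $\tau$ is finite under $P_{ij}$. The likelihood ratio of $P_i$ relative to $P_{ij}$ is $e^{-\Lambda_j}$. Put

$$m(t)=\min\{e^{-\Lambda_1(t)},e^{-\Lambda_2(t)}\}.$$

This is a nonnegative supermartingale under $P_{12}$.

*Step 1: Early responses are negligible.* Every choice is wrong under $P_1$ or under $P_2$, so $E_{12}m(\tau)\le2\varepsilon$. Put $s=2L-4L^{2/3}$. Unless the noise in channel 1 or 2 exceeds $L^{2/3}$ before time $s$, we have $m\ge\exp(-L+L^{2/3})$ on $[0,s]$. Therefore

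$$P_1(\tau<s)\le P_{12}(\tau<s)\le2(N-1)e^{-L^{2/3}}+2e^{-L^{1/3}/4}=o(1/L),$$

where the first inequality uses monotonicity. Replacing $\tau$ by $\max(\tau,s)$ raises $T$ by $o(1)$. We may thus assume

$$\tau\ge s,\qquad E_1(\tau-s)=O(L^{2/3}).$$

*Step 2: Separating pairs of alternatives.* For ordered pairs $i\ne j$, define the disjoint events

$$C_{ij}=\{\Lambda_i(s)>\Lambda_j(s)>0,\ \ \Lambda_l(s)\le0\text{ for }l\ne i,j\}.$$

On $C_{ij}$, count only the errors made under $P_i$ and $P_j$. Symmetry gives $N\varepsilon\ge N(N-1)E_{12}[m(\tau);C_{12}]$, that is,

$$e^{-L}\ge E_{12}[m(\tau);C_{12}].\tag{A.8}$$

*Step 3: A monotone coupling.* Let $Y$ have law $P_1$, so that $Y_1(t)=t+W_1(t)$ and $Y_j=W_j$ for $j\ge2$. Let $G$ be an independent standard normal variable. Obtain $Y'$ from $Y$ by changing only channel 2:

$$Y_2'(t)=Y_2(t)+t+\frac{\min(t,s)}s\big(\sqrt s\,G-W_2(s)\big).$$

This keeps the Brownian bridge on $[0,s]$ and draws its endpoint afresh, so $Y'$ has law $P_{12}$. Moreover $Y'\succeq Y$ whenever $Y_2'(s)\ge Y_2(s)$.

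Put $\sigma=\tau(Y,\xi)$ and $\tau'=\tau(Y',\xi)$, and let $m'$ be $m$ computed from $Y'$. On the event

$$D=\{Y'\in C_{12},\ Y_2(s)\le s/2\},$$

we have $Y_2'(s)>s/2\ge Y_2(s)$, and hence $\tau'\le\sigma$.

For $t\ge s$, the process $m'$ is a supermartingale in the filtration generated by $Y$, $G$ and $\xi$. The event $D$ is determined at time $s$. Optional stopping and Equation A.8 give

$$e^{-L}\ge E[m'(\tau');D]\ge E[m'(\sigma);D].\tag{A.9}$$

*Step 4: Integrating out the new endpoint.* Put $\zeta=W_1(s)/\sqrt s$ and

$$k=\frac{|(W_1-W_2)(\sigma)-(W_1-W_2)(s)|}{\sqrt s}.$$

Wald's second identity gives $Ek^2=2E(\sigma-s)/s=O(L^{-1/3})$. Define

$$A=\{Y_j(s)\le s/2\text{ for all }j\ge2,\ \ \zeta\ge-\sqrt s/8,\ \ k\le\sqrt s/8\}.$$

Gaussian tail bounds and Markov's inequality give $P(A^c)=o(1/L)$.

Suppose that $A$ holds and $-\sqrt s/2<G<\zeta-k$. Then $D$ holds. Also $Y_1(\sigma)-Y_2'(\sigma)\ge\sqrt s(\zeta-G-k)>0$, so $m'(\sigma)=e^{-\Lambda_1(\sigma)}$.

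The variable $G$ is independent of $(Y,\xi)$. Uniformly on $A$, the conditional probability that it lies in the required interval is

$$\Phi(\zeta-k)-\Phi(-\sqrt s/2)\ge(1-o(1))\Phi(\zeta-k).$$

Equation A.9 therefore gives

$$e^{-L}\ge(1-o(1))\,E[e^{-\Lambda_1(\sigma)}\Phi(\zeta-k);A].\tag{A.10}$$

Put $X=-\log\Phi(\zeta-k)$. The second derivative of $-\log\Phi$ lies in $(0,1)$, and $\Phi(\zeta)$ is uniform. Hence

$$EX\le1+E\Big[k\,\frac{\Phi'(\zeta)}{\Phi(\zeta)}\Big]+\frac12Ek^2=1+o(1),$$

by the Cauchy–Schwarz inequality. Lemma 2 applied to Equation A.10 gives $T/2\ge L-1-o(1)$. Since $\mathrm{DT}\le\overline{\mathrm{DT}}$, this and Section A.5.1 prove both expansions. ∎

### A.6. Proof of Theorem 4

Let $Y_1,Y_2$ now be the normalized net inputs. They have unit variance and correlation $\rho$, with drift $(1,0)$ under $P_1$ and $(0,1)$ under $P_2$. In these units $J=1/(1-\rho)$. The case $\rho=0$ is Theorem 3.

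#### A.6.1. Negative correlation

We must show that the optimal time is $2L+o(1)$.

*Upper bound.* Let the $\Lambda_i$ race to the level $L$. The weak channel ever reaches it with probability $e^{-L}$, and the strong channel reaches it in mean time $2L$.

*Lower bound.* Assume $T\le2L$. Let $Y$ have law $P_1$, and put

$$Y'(t)=Y(t)+(0,(1+\rho)t).$$

Write $\sigma$ for the response time on $Y$, and $(\tau',d')$ for the response on $Y'$. Monotonicity gives $\tau'\le\sigma$.

Relative to the law of $Y'$, the likelihood ratio of $P_2$ is $e^{-\Lambda_1(t)}$. That of $P_1$ is $\exp\{-\sqrt\kappa\,W(t)-\kappa t/2\}$, where $W$ is a standard Brownian motion and

$$\kappa=\frac{1+\rho}{1-\rho}<1.$$

Choose $\eta>0$ with $\kappa(1+2\eta)<1-2\eta$, and put $t_1=2(1+2\eta)L$. Changing measure to $P_1$ gives

$$P(d'=2,\ \tau'\le t_1)\le\varepsilon e^{(1-\eta)L}+P\Big(\max_{t\le t_1}\sqrt\kappa\,W(t)>\eta L\Big),$$

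which is exponentially small in $L$. It follows that the event

$$A=\{d'=1\text{ or }\tau'>t_1\}\cap\{\Lambda_1(t_1)\ge(1+\eta)L\}$$

has an exponentially small complement.

Put $\hat\sigma=\min(\sigma,t_1)$. On $A\cap\{\sigma\le t_1\}$ we have $d'=1$ and $\tau'\le\hat\sigma$. Changing measure to $P_2$ gives

$$E[e^{-\Lambda_1(\hat\sigma)};A]\le E[e^{-\Lambda_1(\hat\sigma)};d'=1,\ \tau'\le\hat\sigma]+e^{-(1+\eta)L}\le\varepsilon+\varepsilon^{1+\eta}.$$

Lemma 2 with $X=0$ yields $T\ge E\hat\sigma\ge2L-o(1)$.

#### A.6.2. Positive correlation

Put $\lambda=1/(2(1-\rho^2))$. We must show that the optimal time is $(L-\frac12\log L)/\lambda+O(1)$. Below, $C$ denotes positive constants that depend only on $\rho$.

*Upper bound.* Put $X_i(t)=Y_i(t)-t$, and let the processes

$$R_i(t)=\frac{X_i(t)}{1+\rho}+\lambda t$$

race to a level $h\ge1$, with crossing times $\sigma_i$. Then $T\le h/\lambda$.

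Let $P_{12}$ have drift $(1,1)$. The likelihood ratio of $P_2$ relative to $P_{12}$ is $\exp\{-R_1-2\lambda\rho(X_1-X_2)\}$. When channel 1 wins we have $X_1\ge X_2$, so

$$P_2(d=1)\le e^{-h}E_{12}\exp\{-2\lambda\rho\,|X_1-X_2|(\sigma_1)\}.$$

Given the path $X_1$, the variable $X_2(\sigma_1)$ is normal with variance $(1-\rho^2)\sigma_1$. The last expectation is therefore at most $C\,E_{12}\sigma_1^{-1/2}$. The inverse Gaussian law has $E_{12}\sigma_1^{-1}\le C/h$, so

$$\mathrm{ER}\le Ce^{-h}h^{-1/2}.$$

Taking $h=L-\frac12\log L+C$ proves the upper bound.

*Lower bound.* Equation A.2 also holds for these correlated inputs, whose posterior log odds are $(Y_1-Y_2)/(1-\rho)$. Take $\Delta=1$. Then $\gamma_n$ is a fixed, positive, continuous function of $Y_1(n)-Y_2(n)$, and so is at least $1/C$ when this difference lies in $[-1,1]$.

The Brownian bridge representation shows that $P(\tau\le n\mid Y(n)=(y_1,y_2))$ is nondecreasing in both coordinates. Let $p_n(z)$ be its value at $y_1=y_2=n+\sqrt n\,z$. Define also

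$$w_n(z)=P_1\big(0\le Y_2(n)-Y_1(n)\le1\ \big|\ Y_1(n)=n+\sqrt n\,z\big).$$

For a standard normal variable $\zeta$, Equation A.2 and monotonicity give

$$\sum_{n\ge1}E[p_n(\zeta)w_n(\zeta)]\le C\varepsilon.\tag{A.11}$$

Under the conditioning above, $Y_2(n)$ is normal with mean $\rho\sqrt n\,z$ and variance $(1-\rho^2)n$. Hence

$$w_n(z)\ge\frac1{C\sqrt n}\exp\Big\{-\lambda\big(|\sqrt n+(1-\rho)z|+n^{-1/2}\big)^2\Big\}.$$

Put $M^2=(L-\frac12\log L)/\lambda$, and define

$$\mathcal E_n=\{z:\ |z|\le M/2,\ \ \sqrt n+(1-\rho)z\le M\}.$$

For $z\in\mathcal E_n$ and large $M$, the squared quantity in the exponent is at most $M^2+9$. To see this, consider separately $\sqrt n\ge M/4$ and $\sqrt n<M/4$. Also $n\le CL$ whenever $\mathcal E_n$ is nonempty. Thus $w_n\ge\varepsilon/C$ on $\mathcal E_n$, and Equation A.11 gives

$$\sum_{n\ge1}E[p_n(\zeta);\ \zeta\in\mathcal E_n]\le C.\tag{A.12}$$

When $Y_2(n)\le Y_1(n)=n+\sqrt n\,z$, the conditional probability of having responded is at most $p_n(z)$. Therefore

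$$T\ge\sum_{n\ge1}P_1(\tau>n)\ge\sum_{n\ge1}E[1-p_n(\zeta)]-\sum_{n\ge1}P_1(Y_2(n)>Y_1(n)).$$

The last sum is a finite constant. By Equation A.12,

$$T\ge\sum_{n\ge1}P(\zeta\in\mathcal E_n)-C\ge E\big[(M-(1-\rho)\zeta)^2-1;\ |\zeta|\le M/2\big]-C\ge M^2-C.$$

Multiplying by $J=1/(1-\rho)$ gives Equation 5.2. ∎
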